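# BUYING OUT PREDICTION: HOW MUCH STORAGE REPLACES JOINT INFORMATION IN COMPUTE BANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner that knows only the mean work of each preparation can miss deadlines that an informed planner meets. We determine how much extra storage compensates for this. In the banking model for ordered associative computations, an informed planner keeps $M$ records. Its competitor knows only the first $k$ moments of each plan's work and keeps $N$ records. For fixed $k$, $M^3\le N\le 2^{M/10}$, and a deadline stretched by $O(\log M)$, the optimal ratio of their miss probabilities is $1+\Theta(M/\log^{k+1}N)$. A constant ratio therefore costs $\exp(\Theta(\sqrt M))$ records from means and $\exp(\Theta(M^{1/3}))$ from means and variances, whatever the number of inputs. No finite deadline stretch lowers this storage requirement, and unlimited storage does not remove the logarithmic stretch. For $\log_2^2M\le k\le M$, the price is $\exp(\Theta(\log^2M/\log k))$, so polynomial storage needs polynomially many moments. Fixed-order marginals of the inputs, in contrast, admit no finite price.

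## 1 INTRODUCTION

A system that cannot predict which saved results will survive can save more of them. Anonymous (2026) model this setting as *banking expiring compute*: intermediate results are stored in advance, some inputs change, and the remaining work must fit a cap. They prove that exact mean work for every feasible plan can be exponentially less useful than the update law. Their comparison gives both planners the same resources. We ask the complementary question: *how large a bank makes the update law unnecessary?*

The known separation gives little guidance. It disappears when the cap grows by a factor of $8/7$, or when covariances are revealed. It is also unclear that any storage bound should suffice. The input can be arbitrarily long, and requests that miss the deadline anyway can point to arbitrarily many useless records.

We show that the price is finite and determine its order. Means already confine the useful records to $\exp(O(\sqrt M))$ locations, and each further moment lowers the exponent. The reason is geometric. A bank with few records succeeds only when changes leave long unchanged gaps, and few locations can be next to long gaps at many scales. A score computed from moments detects this and discards unusable locations one at a time.

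The matching lower bounds cover every tree, nested bank and randomized decision. For each fixed $k$, an informed planner can finish with probability $0.99$, while a planner with $k$ moments, $\exp(c_kM^{1/(k+1)})$ records and any prescribed deadline stretch almost never finishes.

## 2 RELATED WORK

**Information at equal resources.** The model, its work identity, and the equivalence between means and interval validities are due to Anonymous (2026). Their separation concerns first moments, and they note that it is not a hierarchy of information orders. We obtain such a hierarchy, measured in storage, with upper bounds for every update law. Giving the less informed party more resources follows paging (Sleator & Tarjan, 1985) and auction design (Bulow & Klemperer, 1996).

**Decisions from moments.** Bertsimas & Popescu (2005) study probability bounds under moment constraints. Cristi et al. (2026) show that even complete moment sequences can be uninformative for quantile and pricing decisions. Closer to our setting, Megow et al. (2026) show that many moments of a target's position can leave a logarithmic loss in ordered search. They hide point masses by signed corrections obtained from polynomial inequalities, a duality also behind approximate inclusion–exclusion (Linial & Nisan, 1990). We use that technique too. Our moments are those of every plan's work, which are informative enough to give guarantees independent of input length.

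**Gaps at many scales.** Our fixed-order score is a discrete Marcinkiewicz integral. Moment bounds for such sums over gaps are classical (Carleson, 1966; Zygmund, 1969), as is the principle that sets with holes at many scales are small (Koskela & Rohde, 1997). We prove the version we need. The new step connects that score to the storage of an unknown successful bank. Our tree construction is in the spirit of probability-guided search trees (Mehlhorn, 1975).

## 3 HOW MUCH STORAGE REPLACES THE UPDATE LAW?

**Execution and budgets.** An order-preserving full binary tree on $m$ inputs has $n=2m-1$ unit-cost nodes. A plan $\pi$ chooses such a tree and retains the results of some subtrees. These *records* form a laminar family $A$ of intervals, and every laminar family is realizable. A change mask $J\subseteq[m]$ is then drawn from a law $P$. An interval is *dirty* if it meets $J$ and *valid* otherwise. Execution skips the subtrees of valid records.

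Write $X_I=\mathbf 1\{J\cap I=\varnothing\}$. If $r$ maximal valid records leave $u$ inputs uncovered, the work is

$$C_\pi(J)=2u+r-1=n-\sum_{I\in A}w_IX_I. \tag{1}$$

Here $w_I>0$ counts the nodes whose nearest retained ancestor, allowing the node itself, is $I$. Preparation, called Build, costs $n-C_\pi(\varnothing)$. A plan is *feasible* if it has at most $M$ records and Build at most $n-d$. For an integer cap $L\ge1$ with $0\le d\le L<n$, the informed miss probability is

$$\eta_P=\min_{\pi\text{ feasible}}P(C_\pi>L).$$

The endpoints of $M$ records cut the inputs into at most $2M+1$ intervals, called *cells*. A record that meets a cell contains it, so no valid record covers any part of a dirty cell. Hence

$$C_\pi(J)\ \ge\ \text{total length of the dirty cells}\ \ge\ |J|. \tag{2}$$

**Moment information.** Let $1\le k\le M$. An *order-$k$ procedure* knows the budgets and $\mathbb E_PC_\pi^j$ for every feasible $\pi$ and $j\le k$. It may randomize independently of $J$.

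A *degree-$k$ statistic* is a linear combination of products of at most $k$ indicators $X_I$. By (1), degree-$k$ expectations determine the first $k$ moments of every plan. Conversely, for a bank of disjoint intervals $I_1,\dots,I_j$,

$$(n-C_\pi)^j=j!\prod_{i\le j}w_{I_i}X_{I_i}+\text{terms involving fewer intervals}. \tag{3}$$

Any product of at most $k$ indicators is a product over at most $k$ disjoint intervals. By induction on $j$, the procedure knows all degree-$k$ expectations on any stretch of inputs whose full preparation fits the Build budget.

**The comparison.** Allow the procedure $N$ records, the same Build budget, and cap $\Gamma L$, where $\Gamma\ge1$. Let $\rho_k(M,N,\Gamma)$ be the infimum of all $\rho$ for which some order-$k$ procedure returns $\widehat\pi$ with

$$\mathbb E\,P(C_{\widehat\pi}>\Gamma L)\le\rho\,\eta_P\qquad\text{for all }m,d,L,P.$$

**Theorem 1 (The exchange rate between moments and storage).** *For each $k\ge1$ there are $c_k,C_k>0$ such that, for all sufficiently large $M$, all $M^3\le N\le2^{M/10}$ and all $\Gamma\ge C_k\ln M$,*

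$$1+\frac{c_kM}{\ln^{k+1}N}\ \le\ \rho_k(M,N,\Gamma)\ \le\ 1+\frac{C_kM}{\ln^{k+1}N}. \tag{4}$$

*The lower bound holds for every $\Gamma\ge1$. A deterministic procedure attains the upper bound with cap $18L+O_k(\min\{L,M\}\ln M)$.*

The guarantee is relative. In particular, if some feasible plan always finishes, then so does the returned plan.

**Theorem 2 (Neither resource replaces the other).** *Fix $k$ and let $M$ be sufficiently large.*

*(a) There is $c'_k>0$ with the following property. Let $M^3\le N\le2^{M/10}$, $\Gamma\ge1$, and $p\in(0,1)$ with $p/(1-p)\le c'_kM/\ln^{k+1}N$. Some finite family of laws has informed completion probability $p$, while every order-$k$ procedure with $N$ records and stretch $\Gamma$ has completion probability at most $3p/N$ on some member.*

*(b) Some finite family has informed completion probability $1-O_k(M^{-1/4})$, while every order-$k$ procedure with unlimited storage and stretch $(\log_2M)/56$ has completion probability at most $M^{-1/8}$ on some member.*

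Let $N_k(M)$ be the least $N$ such that $\rho_k(M,N,\Gamma)\le2$ for some finite $\Gamma$.

**Theorem 3 (The storage hierarchy).** *As $M\to\infty$,*

$$\ln N_k(M)=\begin{cases}\Theta_k\big(M^{1/(k+1)}\big)&\text{for fixed }k,\\[2pt] \Theta\big(\ln^2M/\ln k\big)&\text{uniformly for }\log_2^2M\le k\le M.\end{cases}$$

*A stretch logarithmic in $M$ suffices for both upper bounds.*

Finiteness depends on observing work. Marginals of individual inputs do not provide it.

**Proposition 4 (Input marginals have no finite price).** *Fix $k$ and let $M$ be sufficiently large. For every $N$, $\Gamma$ and $\epsilon>0$, some finite family has informed completion probability $1-O_k(1/M)$ and the following property. Every procedure with $N$ records and stretch $\Gamma$ that sees only the joint laws of $k$ change bits has completion probability at most $\epsilon$ on some member.*

Section 4 and Appendix A prove the upper bounds. Section 5 and Appendix B prove the lower bounds.

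## 4 DISCARDING WHAT NO SMALL BANK CAN USE

The procedure never identifies the informed bank. It only needs to find one location that can safely be ignored.

For a random set $K$ and $\lambda>0$, call a set $S$ *$\lambda$-supported* if

$$\mathbb P(K\subseteq S,\ K\cap T\ne\varnothing)\ge\lambda|T|\qquad\text{for all }T\subseteq S. \tag{5}$$

A *$(W,\delta)$ discard rule* maps the degree-$k$ expectations of a random $K\subseteq[W]$ to a point $v\in[W]$ with the following guarantee. If $v$ lies in a $\lambda$-supported set of size at most $6M$, then $\lambda\le\delta\,\mathbb P(K\ne\varnothing)$.

**Proposition 5 (From discarding to banking).** *A $(W,\delta)$ discard rule yields a deterministic order-$k$ procedure with at most $30M^2W$ records and Build at most $n-d$. Its miss probability is at most $(1+7M\delta)\eta_P$ at cap*

$$18L+O\big(\min\{L,M\}\ln(2M+1/\delta)\big).$$

*Proof.* **Build and resolution.** Leave the first $\lceil d/2\rceil$ inputs unprepared. By (1), every plan on the remaining suffix meets the Build budget, and the prefix adds at most $d+1\le2L$ work. By (3), all degree-$k$ expectations on the suffix are known. We work on the suffix from now on.

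Divide it into *tiles* of length $\ell=\lceil L/M\rceil$, and group them into *blocks* of $M$ tiles. The last tile and block may be shorter. Let $\mathcal B$ be the set of dirty blocks.

For the analysis only, fix $\eta>\eta_P$ and an optimal feasible plan. Intersect its cells with the suffix, and let $E$ be the event that the dirty cells have total length at most $L$. By (2), $P(E^c)<\eta$. A cell of length at most $L$ meets at most two blocks. The set $S_0$ of blocks meeting such cells therefore has size at most $4M+2\le6M$, and $\mathcal B\subseteq S_0$ on $E$.

**A supported core.** Put $\lambda=\delta\eta$ and start from $S=S_0$. While some $T\subseteq S$ violates (5) for $K=\mathcal B$, remove $T$ from $S$. Each removal lowers $P(\mathcal B\subseteq S)$ by less than $\lambda|T|$. The final $S$ is $\lambda$-supported, and

$$P(E,\ \mathcal B\not\subseteq S)\le6M\delta\eta. \tag{6}$$

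**Discarding blocks.** The procedure keeps a set $V$ of surviving blocks, initially all of them. While $|V|>7MW$, it does the following.

1. Partition the blocks into consecutive *territories*, each containing exactly one survivor.
2. Among $7M$ disjoint windows of $W$ consecutive territories, choose the one least likely to be dirty.
3. Apply the discard rule to the set $K$ of dirty territories in that window. Discard the survivor in the returned territory.

Intervals of territories are intervals of inputs, so the required expectations are known.

We claim that $S\subseteq V$ throughout. Some window contains no block of $S_0$, so the chosen window has $P(K\ne\varnothing)\le P(E^c)<\eta$. Suppose $S\subseteq V$ before a step, and identify territories with their survivors. When $\mathcal B\subseteq S$, the set $K$ is the part of $\mathcal B$ in the window. The part of $S$ in the window is therefore $\lambda$-supported for $K$. Since $\lambda>\delta P(K\ne\varnothing)$, the rule cannot return a member of $S$. This proves the claim.

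**Choosing the tree.** The *atoms* are the tiles of surviving blocks and the maximal runs of discarded blocks. There are at most $7M^2W+7MW+1\le15M^2W$ of them. For an interval $I$ of atoms, let $f_I(a)$ be the probability that $a$ is its first dirty atom. This is a difference of two interval validities.

Set $Q=6M^2+\lceil21M^3/\delta\rceil$ and $D=\lceil\log_2(2Q+1)\rceil$. A recursive call on $I$ selects as *pivots* the $Q$ atoms with largest $f_I$, or all its atoms if there are fewer. It joins the pivots and the maximal runs of nonpivots by a balanced tree of depth at most $D$, then recurses on each run. Start with all atoms. Retain every atom and every node above the atoms, using fewer than $30M^2W$ records.

**Likely first changes are pivots.** Put $\theta=\delta\eta/(21M^3)$. At most $6M^2$ atoms meet blocks of $S_0$. The other atoms have total $f_I$-mass below $\eta$. Thus at most $Q$ atoms have $f_I\ge\theta$, and all of them are pivots.

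A mask has the *link* $(a',a)$ if $a$ is a dirty atom and $a'$ is the preceding one, with $a'=\bot$ if none exists. Call a link *rare* if its probability is below $\theta$. At most $\binom{6M^2+1}{2}\le21M^4$ links can occur on $E$, so

$$P(E,\ \text{some rare link occurs})\le M\delta\eta. \tag{7}$$

**Counting work.** Take a mask in $E$ with $\mathcal B\subseteq S$ and no rare link. Its dirty atoms are tiles; let there be $z$ of them. Then $z\le L$. A cell of length $c$ meets at most $c/\ell+2$ tiles, so also $z\le L/\ell+2(2M+1)\le7M$. Hence $z\ell\le zL/M+z\le8L$, and recomputing the dirty tiles costs at most $16L$.

Consider a call on a dirty interval $I$, with first dirty atom $a$ and link $(a',a)$. Any mask with this link has $a$ as its first dirty atom in $I$. So $f_I(a)\ge\theta$, and $a$ is a pivot of the call. Each atom is a pivot only once, so there are at most $z$ dirty calls.

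Every dirty node above the atoms lies, within some call's balanced tree, above a dirty pivot or a dirty run. There are at most $2z$ such pieces, hence at most $2zD$ such nodes. Including the prefix, total work is at most $18L+2D\min\{L,7M\}$.

By (6) and (7), the remaining masks have probability at most $(1+7M\delta)\eta$. The procedure does not depend on $\eta$, so we may let $\eta\downarrow\eta_P$. □

**Lemma 6 (Two discard rules).**

*(a) For each $k$ there is $A_k\ge1$ such that a $(W,\ A_k/\ln^{k+1}W)$ discard rule exists for every $W\ge2$.*

*(b) For integers $q,D\ge1$ with $qD<k$, a $\big((12Mk)^D,\ 2q^{-D}\big)$ discard rule exists.*

Both rules return a point of least score. Appendix A shows that the average score is small for every mask, whereas every point of a supported set has a large score.

**The upper bounds.** For Theorem 1, use rule (a) with $W=\lfloor N/(30M^2)\rfloor$. For large $M$, we have $W\ge N^{1/4}$ and $1/\delta\le M^{k+1}$. Proposition 5 then gives the stated ratio and cap.

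For the second case of Theorem 3, use rule (b) with $q=\lceil k^{1/3}\rceil$ and $D=\lceil3\ln(14M)/\ln k\rceil$. For large $M$, we have $D\le\log_2M\le\sqrt k$, so $qD<k$. Since $q^D\ge14M$, we may take $\delta=1/(7M)$. The ratio is at most two, and $\ln(30M^2W)=O(\ln^2M/\ln k)$ because $k\le M$.

## 5 HIDING A PREPARATION INSIDE THE MISSED DEADLINES

Masks that no plan can finish are free to cancel the evidence left by the successful ones. The difficulty is to do this with little probability mass. We spread the successes over many copies of a gadget and let each failing mask act on many copies at once.

A *gadget* is an ordered set of inputs with a finite family of target masks $(K_x)_{x\in\mathcal X}$. It has *cost $B$* if there are a law $R$ and signed measures $\mu_x$ on its masks such that

$$|\mu_x|\le BR\ \text{ pointwise},\qquad \int f\,d\mu_x=f(K_x)\ \text{ for every degree-}k\text{ statistic }f. \tag{8}$$

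In particular, $\mu_x$ has total mass one. Inserting inputs that never change preserves the cost.

**Extrapolation weights.** Put $h=4k^2$. There are real weights $\alpha_j,\gamma_j$, $j\in[h]$, such that every polynomial $\varphi$ of degree at most $k$ satisfies

$$\varphi(0)=\sum_j\alpha_j\varphi(j/h),\qquad \varphi'(0)=\sum_j\gamma_j\varphi(j/h),\qquad \sum_j|\alpha_j|\le2,\quad\sum_j|\gamma_j|\le h. \tag{9}$$

This is the standard grid argument (Rivlin & Cheney, 1966). Markov's polynomial inequality gives $\|\varphi'\|\le2k^2\|\varphi\|$ in the supremum norm on $[0,1]$. Every point is within $1/h$ of the grid, so $\|\varphi\|\le2\max_j|\varphi(j/h)|$. The two functionals therefore have norms at most $2$ and $h$ on vectors of grid values. Norm-preserving extension to $\mathbb R^h$ gives (9).

**The layout.** Given integers $t,L'\ge1$, concatenate $t$ copies of the gadget and $h$ *ballast* regions of $L'+1$ inputs each. Follow each of these $t+h$ regions by a separator input that always changes. Let $J_{x,i}$ consist of the separators and the target $K_x$ in copy $i$.

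**Lemma 7 (Hiding).** *If $p\in(0,1)$ and $t\ge h^2Bp/(1-p)$, there are laws $(P_x)_{x\in\mathcal X}$ with identical degree-$k$ expectations and the following form. With probability $p$, the mask is $J_{x,i}$ for a uniform $i\in[t]$. Otherwise it has more than $L'$ changes.*

*Proof.* Describe masks by triples $(K,Y,Z)$. The same gadget mask $K$ appears in every copy in $Y\subseteq[t]$, and the other copies are unchanged. The ballast regions in $Z\subseteq[h]$ change entirely.

Under the law $\beta_j$, each copy enters $Y$ independently with probability $j/h$, and $Z$ is an independent uniform $j$-subset. Define

$$P_x=\frac pt\sum_{i=1}^t\delta_{J_{x,i}}+\sum_{j=1}^h\Big(\frac{1-p}hR-\frac{p\gamma_j}t\mu_x\Big)\otimes\beta_j. \tag{10}$$

Each bracket is nonnegative by (8) and (9). The second sum has mass $1-p$, because $\sum_j\gamma_j=0$. Each of its masks changes a whole ballast region.

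An interval containing a separator is never valid. Every degree-$k$ statistic is therefore a linear combination of terms

$$f(K)\,\mathbf 1\{U\subseteq Y\}\,\mathbf 1\{U'\subseteq Z\},\qquad|U|+|U'|\le k,$$

where $f$ has degree $k$ and is constant if $U=\varnothing$. Terms with $U=\varnothing$ have expectation independent of $x$.

Suppose $U\ne\varnothing$. Under $\beta_j$, the product of the two indicators has mean $\varphi(j/h)$, where

$$\varphi(\tau)=\tau^{|U|}\binom{h\tau}{|U'|}\Big/\binom h{|U'|}.$$

Here $\varphi'(0)=1$ if $|U|=1$ and $U'=\varnothing$, and $\varphi'(0)=0$ otherwise. The first sum in (10) thus contributes $(p/t)f(K_x)\varphi'(0)$. By (8) and (9), the $\mu_x$ terms contribute exactly its negative. □

An order-$k$ procedure has the same output distribution under every $P_x$. It therefore suffices to bound each fixed plan's completion probability averaged over $x$.

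**Lemma 8 (Counting served targets).** *Suppose the targets have size at most $z$, and there are distinct inputs $e_x\in K_x$. Assume $t\ge h^2Bp/(1-p)$ and $t(z+1)+h\le M$. For every $\Gamma\ge1$, there are laws with identical degree-$k$ expectations and informed completion probability $p$ at $d=0$, $L=3M$. Every $N$-record plan has average completion probability at most*

$$p\,\frac{2N+1}{t|\mathcal X|}$$

*at cap $\Gamma L$.*

*Proof.* Put $L'=\lceil\Gamma L\rceil$. Insert $L'$ stable inputs after every gadget input, then apply Lemma 7.

The set $\bigcup_iJ_{x,i}$ has at most $M$ inputs and includes the last input. Its complement thus has at most $M$ runs. Retaining those runs gives work below $3M$ on every $J_{x,i}$, by (1). All other masks exceed even the stretched cap under every plan, by (2). So informed completion is exactly $p$.

A plan that finishes $J_{x,i}$ has the $i$th copy of $e_x$ in a cell of length at most $L'$. No such cell contains two of these $t|\mathcal X|$ inputs, and there are at most $2N+1$ cells. □

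**Where the exponent comes from.** Appendix B constructs a gadget with $2^D$ targets of size $D+1$ and cost $O_k(D^k)$. For constant $p$, hiding takes $O_k(D^k)$ copies. The informed planner then needs $O_k(D^{k+1})$ records, while its competitor needs $\Omega(2^D)$.

## 6 DISCUSSION AND LIMITATIONS

Storage can replace joint information at a price that depends on the informed bank's size and not on the number of inputs. That price falls sharply with each of the first few moments, but remains superpolynomial for $k=M^{o(1)}$. The two extra resources serve different purposes. Storage pays for not knowing which records matter, and the stretch pays for having to place all plausible records in one tree.

The results assume exact moments and cost-free checking and restoration. The lower bounds are worst cases, and those for storage use very long inputs. We have not determined the ratio for $N<M^3$, or the exact order of $\ln N_k(M)$ when $k$ is unbounded but below $\log_2^2M$.

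## REFERENCES

Anonymous. Banking expiring compute: How reuse shapes the value of prediction. Under review at ICLR 2027, 2026.

Dimitris Bertsimas and Ioana Popescu. Optimal inequalities in probability theory: A convex optimization approach. *SIAM Journal on Optimization*, 15(3):780–804, 2005.

Jeremy Bulow and Paul Klemperer. Auctions versus negotiations. *American Economic Review*, 86(1):180–194, 1996.

Lennart Carleson. On convergence and growth of partial sums of Fourier series. *Acta Mathematica*, 116:135–157, 1966.

Andrés Cristi, Matteo Russo, and Jiechen Zhang. Moment ambiguity and the limits of robust stochastic optimization. *arXiv:2609.31090*, 2026.

Pekka Koskela and Steffen Rohde. Hausdorff dimension and mean porosity. *Mathematische Annalen*, 309:593–609, 1997.

Nathan Linial and Noam Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365, 1990.

Nicole Megow, Cliff Stein, and José Verschae. Distributionally robust search: The power of information and the limits of moments. *arXiv:2611.04559*, 2026.

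Kurt Mehlhorn. Nearly optimal binary search trees. *Acta Informatica*, 5:287–295, 1975.

T. J. Rivlin and E. W. Cheney. A comparison of uniform approximations on an interval and a finite subset thereof. *SIAM Journal on Numerical Analysis*, 3(2):311–320, 1966.

Daniel D. Sleator and Robert E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.

Antoni Zygmund. On certain lemmas of Marcinkiewicz and Carleson. *Journal of Approximation Theory*, 2:249–257, 1969.

## A THE DISCARD RULES

### A.1 Fixed order: proof of Lemma 6(a)

**The score.** Let $\psi(r)=r^{1+1/(2k)}+r^3$, which is increasing and superadditive on $[0,\infty)$. The *segments* of $K\subseteq[W]$ are the integer intervals $[a,b)$, where $a\in K$ and $b$ is the next element of $K\cup\{W+1\}$. They are disjoint subsets of $[W]$. For $g=[a,b)$, put

$$\kappa_g(v)=\begin{cases}\psi\Big(\ln\dfrac{b-v+1}{a-v+1}\Big)&v\le a,\\ 0&v>a,\end{cases}\qquad\qquad\Psi_v(K)=\sum_{\text{segments }g}\kappa_g(v).$$

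The indicator that $[a,b)$ is a segment equals $X_{(a,b)}-X_{[a,b)}-X_{(a,b]}+X_{[a,b]}$, treating $W+1$ as always changed. So $\Psi_v$ has degree one, and the score $\sigma(v)=\mathbb E\Psi_v^k$ is known. The rule returns a minimizer of $\sigma$ over $v\le\lceil W/2\rceil$.

**The least score is small.** Choose $A\ge1$ with

$$\int_0^\infty\psi\big(\ln(1+1/y)\big)^j\,dy\le A\qquad(1\le j\le k).$$

These integrals converge: the integrands have logarithmic growth at zero and are $O(y^{-1-1/(2k)})$ at infinity. They are decreasing, so comparison with the integral gives $\sum_v\kappa_g(v)^j\le A|g|$.

Fix $K$, segments $g_1<\dots<g_s$, and exponents $j_1,\dots,j_s\in[k]$. If $\kappa_{g_1}(v)>0$ and $y\in g_1$, then $v\le y$ and $y$ lies to the left of $g_2$. Hence $\kappa_{g_i}(v)\le\kappa_{g_i}(y)$ for $i\ge2$. Averaging over $y\in g_1$ gives

$$\sum_v\prod_{i\ge1}\kappa_{g_i}(v)^{j_i}\le A\sum_{y\in g_1}\prod_{i\ge2}\kappa_{g_i}(y)^{j_i}.$$

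Sum over the disjoint choices of $g_1$ and induct on $s$:

$$\sum_v\sum_{g_1<\dots<g_s}\prod_i\kappa_{g_i}(v)^{j_i}\le A^sW.$$

Expanding $\Psi_v^k$ produces one such sum for each ordered partition of $[k]$, and there are at most $k^k$ of these. Thus $\sum_v\Psi_v^k\le(kA)^kW\,\mathbf 1\{K\ne\varnothing\}$. The returned point satisfies

$$\sigma(v)\le2(kA)^k\,\mathbb P(K\ne\varnothing). \tag{11}$$

**Supported points have large scores.** Suppose this $v$ lies in a $\lambda$-supported set $S$. List $S\cap[v,W]$ as $v=s_1<\dots<s_\ell$, and put $s_{\ell+1}=W+1$. Define

$$r_i=\ln\frac{s_{i+1}-v+1}{s_i-v+1}\quad(i\le\ell),\qquad r_i=0\quad(i>\ell),\qquad T_i=\sum_{j\ge i}\psi(r_j).$$

Since $v\le\lceil W/2\rceil$, telescoping gives

$$\sum_ir_i=\ln(W-v+2)\ge\tfrac12\ln W. \tag{12}$$

Let $i\le\ell$. With probability at least $\lambda i$, the mask lies in $S$ and meets $\{s_1,\dots,s_i\}$. Its segments starting at or after $v$ then cover $[s_i,W]$. Each is a union of consecutive intervals $[s_j,s_{j+1})$, and its logarithmic ratio is the sum of their $r_j$. Superadditivity gives $\Psi_v\ge T_i$ on this event, so $\sigma(v)\ge\lambda iT_i^k$.

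Put $H=(\sigma(v)/\lambda)^{1/(k+1)}$. We have shown that $T_i/i\le(H/i)^{1+1/k}$, and this is trivial for $i>\ell$. For either exponent $a\in\{1+1/(2k),\,3\}$, Hölder's inequality gives

$$\sum_{j=i}^{2i-1}r_j\le i\,(T_i/i)^{1/a}\le H\,(H/i)^{(1+1/k)/a-1}.$$

For $i\le H$, take $a=3$; the bound is at most $H(i/H)^{1/3}$. For $i>H$, take $a=1+1/(2k)$; the bound is $H(H/i)^{1/(2k+1)}$. Summing the two geometric series over $i=1,2,4,\dots$ yields $\sum_jr_j=O(kH)$.

By (12), $\lambda\ln^{k+1}W=O_k(\sigma(v))$. Combining this with (11) proves the claim. □

### A.2 High order: proof of Lemma 6(b)

Let $b=12Mk$, and view $[W]$ as the leaves of a complete ordered $b$-ary tree of depth $D$. For a leaf $v$, let $\tau_i(v)$ be the fraction of dirty children of its ancestor at depth $i-1$. Each $\tau_i(v)$ has degree one, so

$$F_v=\mathbf 1\{v\in K\}\prod_{i=1}^D\big(1-\tau_i(v)\big)^q$$

has degree at most $qD+1\le k$. The rule returns a minimizer of $\mathbb EF_v$.

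Fix $K$ and descend to a uniformly random leaf $v$. We have $v\in K$ exactly when every step enters a dirty child. Given the earlier steps, step $i$ contributes a factor with mean $\tau_i(1-\tau_i)^q\le1/q$. The average of $F_v$ is therefore at most $q^{-D}\mathbf 1\{K\ne\varnothing\}$. The returned point has $\mathbb EF_v\le q^{-D}\,\mathbb P(K\ne\varnothing)$.

Suppose it lies in a $\lambda$-supported set $S$ with $|S|\le6M$. With probability at least $\lambda$, we have $v\in K\subseteq S$. Then each $\tau_i\le6M/b=1/(2k)$, so $F_v\ge1-qD/(2k)\ge1/2$. Hence $\lambda\le2q^{-D}\,\mathbb P(K\ne\varnothing)$. □

## B GADGETS AND LOWER BOUNDS

### B.1 A hidden path: Theorem 2(a) and the fixed-order lower bounds

**The gadget.** The inputs are the nodes of a complete binary tree of depth $D$, listed in in-order. For each leaf $x$, let $K_x$ be its root path and let $e_x=x$.

All masks below are closed under taking ancestors. Every in-order interval contains the lowest common ancestor of its nodes, so it is dirty exactly when that node changes. On these masks, degree-$k$ statistics are therefore linear combinations of indicators $\mathbf 1\{T\subseteq K\}$ with $|T|\le k$.

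Put $\xi=1/(2D)$. To draw from $R$, keep the root open and close each other node independently with probability $\xi$. A node changes if its whole root path is open. Define $R_{x,s}$ in the same way, with two exceptions: the nodes of $K_x$ are open, and their $D$ siblings are closed with probability $s$. These laws have three properties.

- The law $R_{x,1}$ is the point mass at $K_x$.
- For $0\le s\le\xi$, comparing probabilities node by node gives $R_{x,s}\le(1-\xi)^{-2D}R\le4R$.
- Each root path contains at most one of the $D$ siblings. So $R_{x,s}(T\subseteq K)$ is a polynomial in $s$ of degree at most $|T|$.

Let $\Lambda_0,\dots,\Lambda_k$ be the Lagrange basis for the points $s_j=j\xi/k$, and set $\mu_x=\sum_j\Lambda_j(1)R_{x,s_j}$. This measure satisfies the identity in (8). Moreover,

$$\sum_j|\Lambda_j(1)|\le\sum_j\frac{(k/\xi)^k}{j!\,(k-j)!}=\frac{(2k/\xi)^k}{k!}\le(4\mathrm eD)^k.$$

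The gadget thus has cost $B=4(4\mathrm eD)^k$.

**Parameters.** Take $D=\lceil2\log_2N\rceil$ and $t=\lfloor(M-h)/(D+2)\rfloor$. For large $M$, we have $6\log_2M\le D\le M/4$, and hence $t\ge M/(2D)$. It follows that

$$\frac t{h^2B}\ge\frac{c'_kM}{\ln^{k+1}N}$$

for some $c'_k>0$. Lemma 8 bounds average completion by $p(2N+1)/2^D\le3p/N$. This proves Theorem 2(a).

Now choose $p$ with $p/(1-p)=c'_kM/\ln^{k+1}N$. Then

$$\rho_k(M,N,\Gamma)\ge\frac{1-3p/N}{1-p}\ge1+\frac p{2(1-p)},$$

which completes Theorem 1.

For the first case of Theorem 3, apply (4) at $N=\lceil\exp((C_kM)^{1/(k+1)})\rceil$ and at $N=\lfloor\exp((c_kM/2)^{1/(k+1)})\rfloor$. Both values are in range for large $M$. The first gives ratio at most two. The second gives ratio at least three for every $\Gamma$, and so does any smaller $N$. □

### B.2 Interleaved targets: Theorem 2(b)

Put $t=\lfloor\sqrt M/2\rfloor$ and $s=\lceil M^{1/4}\rceil$. The gadget has $t$ consecutive groups of $s$ inputs. For $x\in[s]$, the target $K_x$ changes the $x$th input of every group. Taking $R$ uniform on the targets and $\mu_x=\delta_{K_x}$ gives cost $s$.

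Let $d=0$, $L=7t$ and $\Gamma=(\log_2M)/56$, which is at least one for large $M$. Apply Lemma 7 with $t$ copies, $L'=\lceil\Gamma L\rceil$ and $p/(1-p)=t/(h^2s)$. Then $p=1-O_k(M^{-1/4})$.

**The informed bank.** Retain all $t+h$ regions. Inside every copy, also retain the at most $t+1$ runs of the complement of $K_x$. This takes at most $t(t+2)+h\le M$ records. On $J_{x,i}$, equation (1) has $u=2t+h$ and $r\le2t+h$. The work is at most $6t+3h\le L$, so informed completion is $p$.

**Every tree is slow on most targets.** Fix any plan and a copy $i$. Its tree induces a full binary tree on the $s$ inputs of each group $g$. The branching nodes of that induced tree have their split points inside $g$, so different groups use different nodes.

Let $D_g(x)$ be the depth of the $x$th input in the induced tree. All ancestors of a changed input execute, so $C_\pi(J_{x,i})\ge\sum_gD_g(x)$. Convexity and Kraft's inequality give

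$$\sum_x2^{-C_\pi(J_{x,i})/t}\le\frac1t\sum_g\sum_x2^{-D_g(x)}\le1.$$

At most $2^{7\Gamma}=M^{1/8}$ targets in copy $i$ can therefore meet the cap. Average completion is at most $M^{1/8}/s\le M^{-1/8}$. □

### B.3 Wide trees: the high-order lower bound in Theorem 3

**One level.** Given a gadget of cost $B$, concatenate $q$ copies, each followed by a separator. Write $(K,Y)$ for the mask consisting of all $q$ separators and $K$ in each copy in $Y\subseteq[q]$. The new targets are $(K_x,\{i\})$.

Let $\nu_j$ include each copy in $Y$ independently with probability $j/h$. Let $\nu_{j,i}$ be $\nu_j$ conditioned on $i\in Y$, so that $\nu_{j,i}\le h\nu_j$. Set

$$R'=R\otimes\frac1h\sum_j\nu_j,\qquad\mu'_{x,i}=\mu_x\otimes\sum_j\alpha_j\nu_{j,i}. \tag{13}$$

By (9), $|\mu'_{x,i}|\le2h^2BR'$. On these masks, degree-$k$ statistics are linear combinations of terms $f(K)\mathbf 1\{U\subseteq Y\}$, with $f$ of degree $k$ and $|U|\le k$. The integral of such a term against $\mu'_{x,i}$ is

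$$f(K_x)\sum_j\alpha_j(j/h)^{|U\setminus\{i\}|}=f(K_x)\,\mathbf 1\{U\subseteq\{i\}\}.$$

The new gadget therefore has cost $2h^2B$.

**Iteration.** Start from one input whose only target changes it; this gadget has cost one. After $D$ levels there are $q^D$ targets of size $qD+1$, and the cost is $(2h^2)^D$. Each target contains its own copy of the starting input.

Suppose $\log_2^2M\le k\le M^{1/20}$. Let $q=\lfloor M^{1/3}\rfloor$, and let $D$ be the largest integer with $(3h^2)^{D+1}\le\sqrt M$. Since $3h^2=48k^4$, for large $M$ we have $D\ge1$ and $D=\Theta(\ln M/\ln k)$.

Take $p=3/4$ and $t=3h^2(2h^2)^D\le\sqrt M$. Then $t(qD+2)+h\le M$, so Lemma 8 applies. A ratio of at most two requires completion probability at least $1/2$, which forces $2N+1\ge q^D$. Hence $\ln N=\Omega(\ln^2M/\ln k)$.

**The remaining orders.** For $k>M^{1/20}$, it suffices to show $\ln N=\Omega(\ln M)$. Take $d=0$ and $L=3M$. Precede each of $M$ marked inputs by $\lceil\Gamma L\rceil$ stable inputs, and change one marked input uniformly at random. Retaining the stable runs gives $\eta_P=0$. By (2), a plan that never misses needs a separate cell for every marked input, so $2N+1\ge M$. □

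### B.4 Input marginals: Proposition 4

Restrict statistics to linear combinations of products of at most $k$ single-input indicators. The proofs of Lemmas 7 and 8 apply unchanged to this class.

Apply (13) once to the one-input gadget. The separators in that step can now be omitted, since no single-input indicator spans two copies. The result has $q$ singleton targets and cost $2h^2$, for every $q$.

Take $t=\lfloor(M-h)/2\rfloor$ and $p/(1-p)=t/(2h^4)$, so that $p=1-O_k(1/M)$. Lemma 8 bounds average completion by $(2N+1)/(tq)$, which is at most $\epsilon$ for sufficiently large $q$. □
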